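# How Large Must the Bounding Problems Be? Sharp Limits for Single-Level Methods in Nonconvex Bilevel Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The Branch-and-Sandwich algorithm is designed to solve smooth bilevel programs to ε-optimality with finitely many single-level problems that do not grow, given a constraint qualification for the inner problem. We determine when any deterministic algorithm can do this for problems with inequality constraints. The algorithm sees the data only through a global solver, and the size of a subproblem is the number of points at which it evaluates the data and their derivatives. Size one suffices under the Mangasarian–Fromovitz qualification and for affine inner constraints. For a fixed number of concave constraints in $m$ inner variables, the least size that allows finite termination is $\Theta(\varepsilon_f^{-(m-1)/2})$, where $\varepsilon_f$ is the inner tolerance. Under the Abadie, Kuhn–Tucker, Zangwill or Arrow–Hurwicz–Uzawa qualification, no algorithm solves every instance, even with exact solutions of arbitrarily large subproblems. The hard instances are $C^\infty$. For polynomial instances and a solver with arbitrarily small positive tolerance, sizes below the same threshold allow no uniform bound on the number of subproblems.

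## 1 Introduction

A leader who anticipates a follower's response needs to know that the follower has no better option. When the follower's problem is nonconvex, this is a global statement, and it is needed for every decision that the leader considers. Deterministic methods establish it by passing a sequence of single-level problems to a global solver. We study how large these problems have to be.

We consider the optimistic bilevel program

$$F^*=\inf_{x\in X,\ y\in Y}\{F(x,y)\ \text{ s.t. }\ G(x,y)\le0,\ g(x,y)\le0,\ f(x,y)\le w(x)\},\tag{1}$$

where $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact boxes with nonempty interior, $g$ has $r$ components, and

$$Y(x)=\{y\in Y: g(x,y)\le0\},\qquad w(x)=\min_{y\in Y(x)}f(x,y).\tag{2}$$

The first general methods [2, 3] discretize the inner space, so their subproblems grow. The termination proof in [2] uses strictly feasible, nearly optimal inner points. Its extension to coupling equations [4] requires those equations to have unique, continuous solutions.

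Kleniati and Adjiman [1] proposed Branch-and-Sandwich (B&S), developed further in [5]. Its bounding problems keep their size. Apart from smoothness and compactness, its termination theorem assumes only that some constraint qualification (CQ) holds for the inner problem at each $x$. The qualifications named in [1] fall into three groups, as Table 1 shows.

**Table 1.** Least subproblem size that permits finite termination in the model of Sect. 2.2, for fixed $m$, $r$, $Y$ and Lipschitz constant of $f$.

| Qualification assumed for every $x$ | Least size |
|---|---|
| Linear independence, Mangasarian–Fromovitz, Cottle, Slater, affine constraints | $1$ |
| Concave constraints | $\Theta(\varepsilon_f^{-(m-1)/2})$ |
| Arrow–Hurwicz–Uzawa, Zangwill, Kuhn–Tucker, Abadie | No algorithm exists |

The first row is elementary and the other two are our contribution. The lower bound in the second row holds however many subproblems are solved. The matching algorithm needs neither strictly feasible points nor continuity of $w$.

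Earlier negative results concern other obstacles. Bolte et al. [6] study the expressive power and $\Sigma_2^p$-hardness of bilevel programs. Beck et al. [7] show the effect of small inner infeasibilities. In semi-infinite programming, Harwood et al. [8] refute the convergence of a particular bounding method, and Turan et al. [9] give an example that needs exponentially many discretization points. Jiang et al. [10] show that linear independence for all $x$ is a restrictive assumption, which is one reason to want weaker qualifications. We know of no earlier lower bound on subproblem size under these qualifications that holds for arbitrary single-level formulations.

Sect. 2 introduces the model and examines B&S on a small example. Sect. 3 constructs the bounding problems and Sect. 4 the hard instances. Sect. 5 states the classification, Sect. 6 gives two further examples, and Sect. 7 concludes. The appendices contain the remaining proofs.

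## 2 Background Theory

### 2.1 Definitions and notation

Throughout, $n,m,r\ge1$, the data $F,G,f,g$ are twice continuously differentiable, and $|\cdot|$ is the Euclidean norm. A minimum over the empty set and a distance to the empty set both equal $+\infty$. The $C^d$ norm of a function is the largest absolute value of its partial derivatives of order at most $d$.

**Definition 2.1** (ε-optimality [1, 2]). Let $\varepsilon_f,\varepsilon_F>0$. A point of $X\times Y$ is *ε-feasible* if it satisfies $G\le0$, $g\le0$ and $f\le w+\varepsilon_f$. It is *ε-optimal* if, in addition, $F\le F^*+\varepsilon_F$. A *correct output* is an ε-optimal point or a true statement that $F^*=+\infty$.

A CQ *holds at $x$* if it holds at every $y\in Y(x)$, with the bounds on $y$ counted as constraints. The constraints are *affine* or *concave at $x$* if every $g_i(x,\cdot)$ is affine or concave, respectively.

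We use the standard relations among CQs for inequality systems [16]. Linear independence (LICQ) and the Cottle and Slater conditions imply the Mangasarian–Fromovitz CQ (MFCQ). The Arrow–Hurwicz–Uzawa CQ asks for a direction along which the active concave constraints have nonpositive derivative and the other active constraints have negative derivative. This CQ and the Zangwill, Kuhn–Tucker, Abadie, Guignard and constant rank CQs share the following property.

**(P)** *The qualification holds whenever LICQ holds, and also whenever the constraints are affine.*

### 2.2 Algorithms built from single-level problems

**Definition 2.2** (Subproblem). A *subproblem of size $s\ge1$* has the form

$$v=\inf\{\Phi(u,p_1,J(p_1),\dots,p_s,J(p_s)):\ u\in\mathcal U,\ p_1,\dots,p_s\in X\times Y\}.\tag{SP}$$

Here $J(p)$ lists the values and derivatives of the data at $p$, up to a chosen finite order allowed by their smoothness. The set $\mathcal U$ is arbitrary. The function $\Phi$ takes values in $\mathbb R\cup\{+\infty\}$ and is bounded below, but is otherwise arbitrary. We call $\xi=(u,p_1,\dots,p_s)$ a *candidate*.

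The value $+\infty$ encodes constraints. The variable $u$ may contain multipliers and integer variables.

**Definition 2.3** (Solver). Given (SP) and $\delta>0$, an *approximate solver* reports infeasibility if $v=+\infty$. Otherwise it returns a candidate of value at most $v+\delta$, together with $J(p_1),\dots,J(p_s)$. An *exact solver* also reports $v$, and returns a minimizer whenever one exists. Any answer meeting these requirements is *admissible*.

**Definition 2.4** (Algorithm). An *algorithm* is a rule that, given the previous answers, either poses a subproblem or stops with an output. It *solves* a class if, for each instance and each sequence of admissible answers, it stops after finitely many steps with a correct output.

The rule may depend on the class and the tolerances, and it need not be computable. An algorithm that works with the approximate solver also works with the exact one.

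**Remark 2.1.** A bound on any of the data, or on their derivatives, can be found at size one by asking whether it exceeds $1,2,4,\dots$ somewhere. We may therefore use objectives such as $F$, truncated below a known bound. The bounding problems of B&S have size one, provided that its Hessian bounds are obtained in this way or supplied with the class. A discretization with $N$ inner points has size $N+1$. Inspection of a symbolic expression for the data lies outside the model.

### 2.3 Challenges

An upper bound on $w$ over a region asserts that a good feasible response exists for every $x$ in that region. The inner upper bounding problem of B&S can overlook values of $x$. In the next example, labels refer to Algorithm 1 in the preprint version of [1].

**Example 2.1.** Let $X=[-3,3]$, $Y=[-4,4]$ and

$$F=7x-8y,\qquad G=1-x^2,\qquad f=(y+2)^3,\qquad g=x-y.$$

LICQ holds for every $x$. The follower chooses $y=x$, so $F^*=-3$, attained at $(3,3)$. The inner KKT points are the feasible points with $y=x$ or $y=-2$.

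The root lower bounding problem returns $(-3,-2)$, and the first bisection is at $y=0$. On the node $y\le0$, problem (RIUB) has value $8$. This becomes the best inner upper bound for all of $X$, although $w(3)=125$.

On the node $y\ge0$, the cut $f\le8$ and the KKT conditions force $x=y=0$, which violates $G\le0$. This node is outer fathomed, so every trial point and every incumbent has $x\le-1$.

Since $a^3-b^3\ge(a-b)^3/4$ for $a\ge b$, an ε-feasible point with $x\le-1$ satisfies

$$F=-x-8(y-x)\ge1-8(4\varepsilon_f)^{1/3}.$$

For $\varepsilon_f\le10^{-4}$ and $\varepsilon_F\le1/4$, the algorithm as stated therefore cannot return an ε-optimal point.

Under LICQ, this defect can be avoided without enlarging the subproblems (Proposition 3.1). The question is whether it can be avoided under the other qualifications.

## 3 Bounding Schemes

### 3.1 Strictly feasible responses

**Proposition 3.1.** *The instances that satisfy MFCQ for every $x$ can be solved with an approximate solver and subproblems of size one.*

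The proof, in Appendix B, combines constant cuts as in [1] with strictly feasible responses as in [2].

### 3.2 Outer approximation of a reverse convex set

If $g_i(x,\cdot)$ is concave and positive at finitely many points, it is positive on their convex hull. We show that a bounded number of such points excludes everything outside a prescribed neighborhood of $Y(x)$. The difficulty is that the sets $\{g_i(x,\cdot)>0\}$ may overlap by arbitrarily little. Approximating them one at a time can then open gaps far from $Y(x)$.

Let $\Delta$ be the diameter of $Y$. The first lemma is due to Bronshtein and Ivanov [14]. Appendix B recalls a proof of the form used here.

**Lemma 3.1.** *For every nonempty convex $C\subseteq Y$ and $0<\theta\le\Delta$, there is a set $Z\subseteq C$ of at most $c_m(\Delta/\theta)^{(m-1)/2}$ points such that each point of $C$ is within distance $\theta$ of $\operatorname{conv}Z$.*

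Jeffs and Novik [15, Lemma 4.1] shrink a convex open cover to polytopes. Their number of vertices depends on a Lebesgue number of the cover. We need a bound that is independent of the cover, and obtain it from a map of the kind used to prove the nerve theorem.

**Lemma 3.2.** *Let $U_1,\dots,U_r$ be convex, relatively open subsets of $Y$, let $K=Y\setminus\bigcup_iU_i$, and let $0<\eta\le\Delta$. There are sets $Z_i\subseteq U_i$, with at most $c_{m,r}(\Delta/\eta)^{(m-1)/2}$ points in total, such that*

$$K\ \subseteq\ Y\setminus\bigcup_i\operatorname{conv}Z_i\ \subseteq\ \{z:\operatorname{dist}(z,K)\le\eta\}.\tag{3}$$

*Proof.* For each face $E$ of $Y$, including $Y$ itself, and each $S\subseteq\{1,\dots,r\}$, put

$$C_{E,S}=E\cap\bigcap_{i\in S}U_i.$$

If this set is nonempty, apply Lemma 3.1 with $\theta=\eta/4$ to obtain $Z_{E,S}$. Let $Z_i$ be the union of the sets $Z_{E,S}$ with $i\in S$. There are $3^m2^r$ pairs $(E,S)$, which gives the count. The first inclusion in (3) follows from convexity of the $U_i$.

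For the second inclusion, define

$$h_i(y)=\min\{1,\operatorname{dist}(y,Y\setminus U_i)\},\qquad A=\{y\in Y:\operatorname{dist}(y,K)\ge\eta/2\}.$$

The continuous function $\max_ih_i$ is positive on the compact set $A$. Choose $t_0>0$, smaller than half the shortest edge of $Y$, such that

$$\sqrt m\,t_0\le\eta/4\qquad\text{and}\qquad\max_ih_i>\sqrt m\,t_0\ \text{ on }A.$$

For $y\in Y$ and $0<t\le t_0$, let $S(y,t)=\{i:h_i(y)>\sqrt m\,t\}$. Let $E(y,t)$ be the face obtained by fixing at its bound each coordinate in which $y$ is within $t$ of that bound.

The projection of $y$ onto $E(y,t)$ is within $\sqrt m\,t$ of $y$. It therefore belongs to $U_i$ for every $i\in S(y,t)$, and so to $C_{E(y,t),S(y,t)}$. Let $\pi(y,t)$ be the point of $\operatorname{conv}Z_{E(y,t),S(y,t)}$ nearest to $y$. Then $|\pi(y,t)-y|\le\eta/2$. Define

$$\varphi(y)=\frac1{t_0}\int_0^{t_0}\pi(y,t)\,dt.$$

The map $\varphi:Y\to Y$ moves each point by at most $\eta/2$, and has three further properties.

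1. *It is continuous.* Fix $y$. For all but finitely many $t$, the sets $S(\cdot,t)$ and $E(\cdot,t)$ are constant near $y$. Projection onto a fixed polytope is continuous, so bounded convergence applies.
2. *It is surjective.* If $y$ lies in a facet of $Y$, that facet contains every $E(y,t)$, and hence $\varphi(y)$. For $z\in Y$, the $j$th component of $\varphi-z$ is thus nonpositive on the lower $j$th facet and nonnegative on the upper one. By the Poincaré–Miranda theorem [17], a continuous map with these signs has a zero.
3. *It maps $A$ into $\bigcup_i\operatorname{conv}Z_i$.* If $y\in A$, some index $i$ belongs to $S(y,t)$ for every $t\le t_0$. All the points $\pi(y,t)$ then lie in $\operatorname{conv}Z_i$, and so does their average.

A point $z\in Y\setminus\bigcup_i\operatorname{conv}Z_i$ therefore equals $\varphi(y)$ for some $y\notin A$. Hence $\operatorname{dist}(z,K)\le\eta$. ∎

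### 3.3 The outer bounding problem

**Theorem 3.1.** *Consider the instances whose inner constraints are concave for every $x$ and for which $|\nabla f|\le L$ on $X\times Y$. They can be solved with an approximate solver by evaluations of $f$ followed by one subproblem of size at most*

$$c'_{m,r}\,(1+L\Delta/\varepsilon_f)^{(m-1)/2}.$$

*For fixed $X$, $Y$, $L$ and bound on $|F|$, the total number of subproblems is $O(\varepsilon_f^{-(n+m)})$, independently of $g$. If the constraints are affine for every $x$, size one suffices.*

*Proof.* Evaluate $f$ on an $\varepsilon_f/(4L)$-net $\mathcal N$ of $X\times Y$, one point at a time, and set

$$\tilde f(p)=\min_{a\in\mathcal N}\{f(a)+L|p-a|\}.$$

This is a known function, and $f\le\tilde f\le f+\varepsilon_f/2$.

Let $\eta=\min\{\Delta,\varepsilon_f/(2L)\}$, and let $N$ be the bound on the number of points in Lemma 3.2. For $\mathbf z=(z_1,\dots,z_N)\in Y^N$, put

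$$R(x,\mathbf z)=Y\setminus\bigcup_{i=1}^r\operatorname{conv}\{z_l:g_i(x,z_l)>0\}.$$

Solve, with tolerance $\varepsilon_F$,

$$\begin{aligned}\inf_{x,y,\mathbf z}\quad&F(x,y)\\ \text{s.t.}\quad&G(x,y)\le0,\quad g(x,y)\le0,\\&f(x,y)\le\inf_{z\in R(x,\mathbf z)}\tilde f(x,z)+\varepsilon_f/2.\end{aligned}\tag{OB}$$

The last constraint is a known relation among $x$, $\mathbf z$ and the numbers $f(x,y)$ and $g_i(x,z_l)$. Thus (OB) has size $N+1$.

Concavity gives $Y(x)\subseteq R(x,\mathbf z)$. Every feasible point of (OB) therefore satisfies $f(x,y)\le w(x)+\varepsilon_f$ and is ε-feasible.

Conversely, let $(x,y)$ be feasible in (1). Take $\mathbf z$ from Lemma 3.2 with $U_i=\{g_i(x,\cdot)>0\}$, adding arbitrary points if there are fewer than $N$. Each $z\in R(x,\mathbf z)$ is within $\eta$ of $Y(x)$, so

$$f(x,y)=w(x)\le f(x,z)+L\eta\le\tilde f(x,z)+\varepsilon_f/2.$$

The value of (OB) is thus at most $F^*$. A returned point is ε-optimal, and infeasibility implies $F^*=+\infty$.

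For affine constraints, omit $\mathbf z$ and replace $R$ by

$$\{z\in Y:g(x,y)+\nabla_yg(x,y)(z-y)\le0\}.$$

This set equals $Y(x)$ and uses the data at one point. ∎

**Remark 3.1.** The theorem does not depend on the freedom to choose an arbitrary $\Phi$. By the Tarski–Seidenberg theorem [18], the constraints of (OB) are a finite disjunction of systems of polynomial equations and strict inequalities in the points and function values. One can test each system by maximizing a common slack in its strict inequalities and checking the sign. With bisection on $F$, an exact solver for smooth programs on compact sets therefore suffices, at the same size. The resulting formulas may be very long, and we make no claim of practical efficiency.

## 4 Hard Instances

From now on, $X=[0,1]^n$, $Y=[-2,2]^m$ and $0<\varepsilon_f,\varepsilon_F\le1/4$.

### 4.1 Hidden responses

Let $I_k=(2^{-k},2^{1-k})$ for $k\ge1$. A point $(x,y)$ lies in *slab $k$* if $x_1\in I_k$. For each $k$, take pairwise disjoint closed balls $B_{k,1},\dots,B_{k,M_k}\subset Y$.

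Instances are indexed by sequences $\omega$ with $\omega_k\in\{0,1,\dots,M_k\}$. The entry $\omega_k$ names the ball that contains a good response in slab $k$, and $\omega_k=0$ means that there is none. We call $\omega$ *full* if it has no zero entry. We require two properties.

**(H1)** Outside the slabs, $J(p)$ is independent of $\omega$. At a point $p=(x,y)$ of slab $k$, it depends on $\omega$ only through $\omega_k$. If $y\notin B_{k,j}$, it is the same for $\omega_k=j$ as for $\omega_k=0$.

**(H2)** No output is correct both for a full sequence and for a sequence that is not full.

**Lemma 4.1.** *Suppose that an algorithm with an exact solver solves a family satisfying (H1) and (H2). Then, in some run, it poses a subproblem of size at least $\liminf_kM_k$. In particular, no such algorithm exists if $M_k\to\infty$.*

The proof is in Appendix A. It is a resisting oracle argument [11]. The device of freezing the data used by a successful candidate comes from relativized complexity theory [12].

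To construct such families, put

$$q_{k,0}(y)=1-|y|^2,\qquad q_{k,j}(y)=1-|y|^2-b_{k,j}(y),$$

where $b_{k,j}\ge0$ is $C^\infty$ and vanishes outside $B_{k,j}$. Choose $a_k\in C^\infty(\mathbb R)$ positive on $I_k$ and zero elsewhere. Scale it so that each of the finitely many functions $a_k(x_1)q_{k,j}(y)$ has $C^{k+1}$ norm at most $2^{-k}$. Take no outer constraints, and set

$$F=-y_1,\qquad f=|y|^2,\qquad g^\omega(x,y)=\sum_{k\ge1}a_k(x_1)\,q_{k,\omega_k}(y).\tag{4}$$

The series converges in every $C^d$ norm. Hence $g^\omega$ is $C^\infty$, with $C^2$ norm at most one.

**Lemma 4.2.** *Suppose that each $B_{k,j}$ lies in $\{y_1\le0\}$, and that its center $c$ satisfies $q_{k,j}(c)\le0$ and $|c|^2<1-\varepsilon_f$. Then the family (4) satisfies (H1) and (H2).*

*Proof.* All derivatives of $a_k$ vanish outside $I_k$, so termwise differentiation gives (H1).

Outside the slabs, $g^\omega(x,\cdot)\equiv0$ and $w(x)=0$. In particular, every instance is feasible. An ε-feasible point outside the slabs has $|y|^2\le1/4$, so $F\ge-1/2$.

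In a slab with $\omega_k=j\ne0$, the center of $B_{k,j}$ is feasible, so $w(x)+\varepsilon_f<1$. An ε-feasible point there has $|y|<1$ and $q_{k,j}(y)\le0$. It must lie in $B_{k,j}$, so $F\ge0$. Every correct output for a full sequence therefore has $F\ge-1/2$.

If $\omega_k=0$, the unit vector $e_1$ is an optimal response in slab $k$. Then $F^*\le-1$, and every correct output has $F\le-3/4$. ∎

We shall use the $C^\infty$ function

$$\psi(z)=\begin{cases}\exp\big(-|z|^2/(1-|z|^2)\big),&|z|<1,\\0,&|z|\ge1.\end{cases}$$

Let $\kappa\ge1$ bound the spectral norm of its Hessian.

### 4.2 Qualifications that admit no algorithm

**Theorem 4.1.** *Let $n,m\ge1$. There is a family of $C^\infty$ instances of the form (4) that no algorithm with an exact solver solves. In each instance and for each $x$, either LICQ holds or the inner constraint is affine.*

*Proof.* Take $M_k=k$ disjoint closed balls in $\{y_1<0,\ |y|<1/2\}$. For a ball with center $c$ and radius $\rho$, set $b_{k,j}(y)=2(1-|y|^2)\psi((y-c)/\rho)$. Then

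$$q_{k,j}(y)=(1-|y|^2)\big(1-2\psi((y-c)/\rho)\big).$$

Since $q_{k,j}(c)<0$ and $|c|^2<1/4$, Lemmas 4.1 and 4.2 show that no algorithm solves the family.

The zeros of $q_{k,j}$ form the unit sphere and, if $j\ne0$, the small sphere on which $\psi((y-c)/\rho)=1/2$. Both lie in the interior of $Y$, and the gradient is nonzero on both. Thus LICQ holds in every slab. Elsewhere $g^\omega(x,\cdot)\equiv0$ is affine. ∎

LICQ for all $x$ permits size one, and so do affine constraints for all $x$. Theorem 4.1 shows that solvability is lost once the choice between these two conditions may depend on $x$.

### 4.3 Concave constraints

**Theorem 4.2.** *Let $n\ge1$ and $m\ge2$. There are $\gamma_m,\bar\varepsilon_m>0$ with the following property. For $\varepsilon_f\le\bar\varepsilon_m$, every algorithm with an exact solver that solves the instances (4) with $g^\omega$ concave in $y$ poses, in some run, a subproblem of size at least $\gamma_m\varepsilon_f^{-(m-1)/2}$.*

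*Proof.* Write $\varepsilon=\varepsilon_f$ and $\rho=2\sqrt{\kappa\varepsilon}$, and assume $\rho\le1/8$. On the spherical cap

$$\{y:\ |y|^2=1-3\varepsilon,\ y_1\le-1/2\},$$

take a maximal set of points with pairwise distances greater than $2\rho$. The balls of radius $2\rho$ about them cover the cap. Comparing areas, for small $\varepsilon$ we can label the points $c_*,c_1,\dots,c_M$ with

$$M\ge\gamma_m\varepsilon^{-(m-1)/2}.$$

Define

$$b_j(y)=4\varepsilon\,\psi((y-c_j)/\rho),\qquad j\in\{*,1,\dots,M\}.\tag{5}$$

The function $b_*$ is reserved for Sect. 6.2. For every $k$, take $M_k=M$ and $b_{k,j}=b_j$, with $B_{k,j}$ the ball of radius $\rho$ about $c_j$.

The Hessian of $b_j$ has norm at most $4\varepsilon\kappa/\rho^2=1$. Hence $\nabla^2q_{k,j}\preceq-I$, and $g^\omega$ is concave in $y$. Moreover, $q_{k,j}(c_j)=-\varepsilon$ and $|c_j|^2<1-\varepsilon$. Lemmas 4.1 and 4.2 now give a subproblem of size at least $M$. ∎

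## 5 Classification of the Constraint Qualifications

**Theorem 5.1.** *Fix $n,m,r\ge1$ and let $0<\varepsilon_f,\varepsilon_F\le1/4$. Consider the instances of (1) on $[0,1]^n\times[-2,2]^m$ with $|\nabla f|\le4\sqrt m$ that satisfy a given CQ for every $x$. The following statements hold for both the approximate and the exact solver.*

1. *For LICQ, MFCQ, the Cottle CQ, the Slater CQ, or affine constraints, subproblems of size one suffice.*
2. *For concave constraints, the least $s$ such that the class can be solved with subproblems of size at most $s$ is $\Theta(\varepsilon_f^{-(m-1)/2})$ as $\varepsilon_f\to0$.*
3. *For a CQ with property (P), no algorithm solves the class, even with subproblems of unbounded size. This includes the Arrow–Hurwicz–Uzawa, Zangwill, Kuhn–Tucker, Abadie, Guignard and constant rank CQs.*

*Proof.* Part 1 follows from Proposition 3.1 and Theorem 3.1. Part 2 follows from Theorems 3.1 and 4.2; for $m=1$ the lower bound is just $s\ge1$. Part 3 follows from Theorem 4.1. If $r>1$, add the inactive constraints $-1\le0$ to the hard instances. ∎

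**Remark 5.1.** The lower bounds allow every branching rule, selection rule and cut that fits the model, including optimality conditions of any order. They also hold if the algorithm is given the whole family (4) and lacks only $\omega$.

## 6 Further Examples

### 6.1 One convex and one concave constraint

In Theorem 4.1, the same constraint is affine for some $x$ and nonconcave for others. One might hope to recover solvability by fixing in advance which constraints are the concave ones in the Arrow–Hurwicz–Uzawa CQ. This is not enough.

**Proposition 6.1.** *Let $m\ge2$. No algorithm with an exact solver solves all $C^\infty$ instances in which $g_1=|y|^2-1$, the only other inner constraint $g_2$ is concave in $y$, and the Arrow–Hurwicz–Uzawa CQ holds for every $x$.*

*Proof.* For each $k$, choose distinct unit vectors $c_{k,1},\dots,c_{k,k}$ with first coordinate at most $-1/2$. Choose $\rho_k\le1/8$ so that the closed balls $B_{k,j}$ of radius $\rho_k$ about them are disjoint. Put $\eta_k=\rho_k^2/(2\kappa)$ and

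$$q_{k,j}(y)=1+\eta_k-|y|^2-2\eta_k\psi\Big(\frac{y-e_1}{\rho_k}\Big)-2\eta_k\psi\Big(\frac{y-c_{k,j}}{\rho_k}\Big),$$

omitting the last term when $j=0$. These functions are concave. Define $g_2$ by the series in (4), with the $a_k$ scaled as before, and take $f=y_1$ and $F=-y_1$. Then (H1) holds.

In slab $k$, the set $Y(x)$ lies in the supports of the bumps and contains their centers. Outside the slabs it is the unit ball. If $\omega$ is full, then $w\le-1/2$ everywhere, so every ε-feasible point has $F>0$. Otherwise $F^*\le-7/8$. Every instance is feasible, so (H2) holds and Lemma 4.1 applies.

It remains to check the CQ. Outside the slabs, $g_2(x,\cdot)\equiv0$ and the direction $-y$ works.

In a slab, LICQ holds. Indeed, $\nabla q_{k,j}\ne0$ at the zeros of $q_{k,j}$, because $q_{k,j}$ is concave and positive at the origin. If both constraints are active, then $|y|=1$ and $\psi((y-c)/\rho_k)=1/2$ for one center $c$. In that case $\nabla q_{k,j}(y)=-2y+\alpha(y-c)$ with $\alpha\ne0$. Since $c$ is a unit vector different from $\pm y$, this gradient is not parallel to $y$. ∎

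Thus the box $Y$ in Theorem 3.1 cannot be replaced by a ball, whatever subproblem size is allowed.

### 6.2 Polynomial data

The preceding families are not analytic. The threshold of Theorem 4.2 also affects polynomial instances that satisfy LICQ everywhere, in the following weaker form.

**Proposition 6.2.** *Let $m\ge2$ and $\varepsilon_f\le\bar\varepsilon_m$. Consider the instances with $F=-y_1$, $f=|y|^2$, no outer constraints, and one polynomial inner constraint of arbitrary degree that is strictly concave in $y$, has $C^2$ norm at most one, and satisfies LICQ for every $x$. Suppose that an algorithm with an approximate solver solves this class using sizes below $\gamma_m\varepsilon_f^{-(m-1)/2}$. Then the number of subproblems it poses is unbounded over the class.*

The proof is in Appendix A. By Theorem 3.1, a size larger by a constant factor reduces this number to $O(\varepsilon_f^{-(n+m)})$, whatever the degree.

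## 7 Conclusions

The constraint qualifications named in [1] all make the inner KKT conditions necessary, but they differ in what single-level global optimization can certify. Subproblems of fixed size are enough under MFCQ and for affine constraints. Concave constraints admit a finite algorithm, with least size of order $\varepsilon_f^{-(m-1)/2}$. A qualification implied by both LICQ and affinity admits none.

These conclusions concern deterministic algorithms that see the data through a solver. They do not exclude symbolic methods for structured data. We have not determined the best dependence on $r$ in Theorem 3.1, or whether (OB) has a short explicit formulation.

## A Adversary Arguments

### A.1 Proof of Lemma 4.1

Suppose that every subproblem in every run has size less than $\liminf_kM_k$.

A *commitment* $\sigma$ assigns nonzero values to some entries of $\omega$ and leaves infinitely many entries *free*. Starting from the empty commitment, we answer the subproblems so that all answers given are admissible for every $\omega$ extending the current commitment. These extensions may have zeros in free entries.

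Consider a new subproblem of size $s$. First assign the value $1$ to the finitely many free entries with $M_k\le s$.

*Freezing a candidate.* Let $\omega$ extend $\sigma$, and let $\xi$ be a candidate. Let $W$ be the set of free indices whose slabs contain a point of $\xi$, so that $|W|\le s$. Define an assignment $\tau$ on $W$ as follows.

- If $\omega_k\ne0$, put $\tau_k=\omega_k$.
- If $\omega_k=0$, choose $\tau_k\ne0$ so that $B_{k,\tau_k}$ contains the $y$-component of no point of $\xi$. This is possible because $M_k>s$.

By (H1), every extension of $\sigma\cup\tau$ has the same data as $\omega$ at the points of $\xi$. It therefore gives $\xi$ the same value.

*Choosing the answer.* Let $v$ be the infimum of the objective over all pairs $(\omega,\xi)$ with $\omega$ extending $\sigma$. If $v=+\infty$, report infeasibility. If $v$ is finite and attained, freeze a minimizing pair, add $\tau$ to the commitment, and return $v$ and $\xi$. In both cases the invariant is preserved.

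Otherwise, choose pairs $(\omega^t,\xi^t)$ whose values tend to $v$. Freezing them gives assignments $\tau^t$ with domains $W_t$. We extract a subsequence whose domains form a Δ-system in the sense of [13].

Each $M_k$ is finite. By a diagonal argument, we may therefore assume that for every $k$, either $k\notin W_t$ for all large $t$, or $\tau^t_k$ is defined and constant for all large $t$. Let $W_\infty$ be the set of indices of the second kind. It has at most $s$ elements. After discarding finitely many terms, all the $\tau^t$ are defined and agree on $W_\infty$.

Any fixed finite set is disjoint from $W_t\setminus W_\infty$ for large $t$. We can thus choose, alternately, free indices $k_1<k_2<\cdots$ outside $W_\infty$ and terms $t_1<t_2<\cdots$ such that

$$W_{t_i}\setminus W_\infty\subseteq\{k:k_i<k<k_{i+1}\}.$$

The assignments $\tau^{t_i}$ are compatible, and their union leaves every $k_i$ free. Add this union to $\sigma$.

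For every extension of the new commitment, the values of the candidates $\xi^{t_i}$ tend to $v$, and no candidate has value at most $v$. Return $v$ and one $\xi^{t_i}$ of value at most $v+\delta$. This answer is admissible for all extensions.

*Conclusion.* If the algorithm stops, the final commitment has both a full extension and an extension with a zero. By (H2), the output is wrong for one of them. If it never stops, any $\omega$ extending all the commitments makes the entire infinite run admissible. Both cases contradict the assumption that the algorithm solves the family. ∎

### A.2 Proof of Proposition 6.2

Fix an integer $T$. Use $\varepsilon$, $\rho$, $M$ and the bumps (5) from Theorem 4.2. Put $b_0=0$ and $N=TM+1$.

For $k\le N$, choose a smooth $\chi_k:\mathbb R\to[0,1]$ that is supported in $I_k$ and equals one on a subinterval $I_k'$ with midpoint $t_k$. Choose a smooth $\chi_*:\mathbb R\to[0,1]$ that equals one outside $\bigcup_kI_k'$ and vanishes at every $t_k$. Let

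$$c_+=\sqrt{1-\varepsilon/2}\;e_1,\qquad b_+(y)=\varepsilon\,\psi((y-c_+)/\rho).$$

For $\omega\in\{0,\dots,M\}^N$, define

$$q^\omega(x,y)=1-|y|^2-b_+(y)-\chi_*(x_1)b_*(y)-\sum_{k=1}^N\chi_k(x_1)b_{\omega_k}(y).$$

Consider the constraints $g=\lambda(q^\omega+h)$, where $h$ is any $C^\infty$ function with $C^2$ norm below $\varepsilon/(4m)$. Fix $\lambda>0$ so small that all of them have $C^2$ norm at most one.

The bumps have disjoint supports, so $g$ is strictly concave in $y$. It is positive at $y=0$ and negative on the boundary of $Y$. Hence LICQ holds and every instance is feasible. For fixed $h$, property (H1) holds.

*Separating the outputs.* If $\omega$ is full, then for every $x$ some bump (5) has coefficient one. Its center is feasible, so $w(x)\le1-3\varepsilon$. An ε-feasible point has $|y|^2\le1-2\varepsilon$. Outside the supports of (5), such a point would have $q^\omega+h\ge2\varepsilon-\varepsilon-\varepsilon/4>0$. It therefore lies in one of those supports, and $F>0$.

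If $\omega_k=0$, take $x_1=t_k$. Only $b_+$ is present, and $c_+$ is feasible. Every inner minimizer has $|y|^2\le1-\varepsilon/2$, so feasibility forces it into the support of $b_+$. Thus $F^*<-3/4$. No output is correct in both cases, whichever perturbations $h$ are used.

*Answering the subproblems.* Maintain a partial assignment of nonzero entries of $\omega$, together with finitely many prescribed values of $h$ and its derivatives. For a subproblem of size less than $M$, let $v$ be the infimum over all candidates and all consistent pairs $(\omega,h)$. If $v=+\infty$, report infeasibility.

Otherwise choose $(\omega,h,\xi)$ of value at most $v+\delta$. Freeze $\xi$ as in Appendix A.1, prescribe the values and derivatives of $h$ that it uses, and return it. This answer is admissible for every pair that remains consistent. Each answer fixes fewer than $M$ entries, so after at most $T$ answers an entry is still free.

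*Passing to polynomials.* We claim that, at each stage, every consistent $\omega$ has a consistent $h$ for which $q^\omega+h$ is a polynomial.

Let $d\ge2$ bound the derivative orders used so far. Let $\Lambda$ be the linear map on $C^d(X\times Y)$ that lists the prescribed point values and derivatives. Polynomials are dense in $C^d(X\times Y)$. Their image under $\Lambda$ is thus dense in the finite-dimensional range of $\Lambda$, and so equals it. Hence $\Lambda$ has a linear right inverse $\Gamma$ on its range, with polynomial values.

Take a consistent $h$ and polynomials $P_l\to q^\omega+h$ in $C^d$. The polynomials

$$\tilde P_l=P_l+\Gamma\Lambda(q^\omega+h-P_l)$$

have the same limit and satisfy $\Lambda\tilde P_l=\Lambda(q^\omega+h)$. For large $l$, the perturbation $\tilde P_l-q^\omega$ obeys the strict norm bound and is consistent. This proves the claim.

Every stage is therefore part of a run on an instance in the class, so the next subproblem again has size less than $M$. After at most $T$ answers, two consistent polynomial instances remain that have no common correct output. The algorithm cannot have stopped. ∎

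## B Auxiliary Proofs

### B.1 Proof of Proposition 3.1

At stage $t=1,2,\dots$, divide $X$ into $2^{tn}$ congruent closed boxes. Let $Y_t$ be the grid obtained by dividing each edge of $Y$ into $2^t$ equal parts.

Call a box $C$ *empty* if $g\le0$ has no solution in $C\times Y$. Call it *bracketed* if there are $z\in Y_t$ and $\beta\in(\varepsilon_f/2)\mathbb Z\cap[-t,t]$ such that:

- $g(x,z)<0$ and $f(x,z)<\beta$ for all $x\in C$;
- no point of $C\times Y$ satisfies $g\le0$ and $f\le\beta-\varepsilon_f$.

Finitely many subproblems of size one test these conditions. On a bracketed box, $\beta-\varepsilon_f<w<\beta$.

At some stage every box is empty or bracketed. To see this, fix $x_0$. If $Y(x_0)=\emptyset$, compactness gives the same for all nearby $x$.

Otherwise choose $\beta\in(\varepsilon_f/2)\mathbb Z$ with $w(x_0)<\beta<w(x_0)+\varepsilon_f$. MFCQ at a minimizer gives a point $z$ of some grid $Y_t$ with $g(x_0,z)<0$ and $f(x_0,z)<\beta$. The first condition then holds near $x_0$ by continuity, and the second by compactness.

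Finitely many such neighborhoods cover $X$. The grids are nested, and at a sufficiently late stage each box lies in one of these neighborhoods.

At that stage, minimize $F$ with tolerance $\varepsilon_F$ over $C\times Y$ for each bracketed box $C$, subject to $G\le0$, $g\le0$ and $f\le\beta$. These feasible sets together contain the feasible set of (1), and all their points are ε-feasible. Return the best point found, or report infeasibility if there is none. ∎

### B.2 Proof of Lemma 3.1

Place the origin in the closure $\bar C$. On the sphere of radius $2\Delta$, take a $\gamma$-net with $\gamma=\sqrt{2\theta\Delta}$ and at most $c_m(\Delta/\theta)^{(m-1)/2}$ points. Let $Z'$ consist of their projections onto $\bar C$.

Given a unit vector $\nu$, let $z$ maximize $\langle\nu,\cdot\rangle$ on $\bar C$. Choose $t\ge\Delta$ so that $a=z+t\nu$ lies on the sphere. Let $a'$ be a net point within $\gamma$ of $a$, and let $z'$ be its projection. Since $\langle a'-z',z-z'\rangle\le0$,

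$$t\langle\nu,z-z'\rangle\le\langle a-a',z-z'\rangle-|z-z'|^2\le\gamma^2/4.$$

The support functions of $\bar C$ and $\operatorname{conv}Z'$ thus differ by at most $\theta/2$, which bounds their Hausdorff distance. Replace each point of $Z'$ by a point of $C$ within $\theta/2$ of it. ∎

## References

[1] P.-M. Kleniati and C. S. Adjiman. Branch-and-Sandwich: a deterministic global optimization algorithm for optimistic bilevel programming problems. Preprint, Optimization Online, 2012. Published in two parts in *J. Global Optim.*, 60:425–458 and 459–481, 2014.

[2] A. Mitsos, P. Lemonidis, and P. I. Barton. Global solution of bilevel programs with a nonconvex inner program. *J. Global Optim.*, 42:475–513, 2008.

[3] A. Tsoukalas, B. Rustem, and E. N. Pistikopoulos. A global optimization algorithm for generalized semi-infinite, continuous minimax with coupled constraints and bi-level problems. *J. Global Optim.*, 44:235–250, 2009.

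[4] H. Djelassi, M. Glass, and A. Mitsos. Discretization-based algorithms for generalized semi-infinite and bilevel programs with coupling equality constraints. *J. Global Optim.*, 75:341–392, 2019.

[5] R. Paulavičius and C. S. Adjiman. New bounding schemes and algorithmic options for the Branch-and-Sandwich algorithm. *J. Global Optim.*, 77:197–225, 2020.

[6] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter. Geometric and computational hardness of bilevel programming. arXiv:2407.12372.

[7] Y. Beck, D. Bienstock, M. Schmidt, and J. Thürauf. On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level. arXiv:2202.01033.

[8] S. M. Harwood, D. J. Papageorgiou, and F. Trespalacios. A note on semi-infinite program bounding methods. arXiv:1912.01763.

[9] E. M. Turan, J. Jäschke, and R. Kannan. Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219.

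[10] X. Jiang, C. He, M. Hong, and S. Zhang. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409.

[11] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] T. Baker, J. Gill, and R. Solovay. Relativizations of the P =? NP question. *SIAM J. Comput.*, 4:431–442, 1975.

[13] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35:85–90, 1960.

[14] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16:852–853, 1975.

[15] R. A. Jeffs and I. Novik. Convex union representability and convex codes. arXiv:1808.03992.

[16] M. S. Bazaraa and C. M. Shetty. *Nonlinear Programming*. Wiley, 1979.

[17] C. Miranda. Un'osservazione su un teorema di Brouwer. *Boll. Un. Mat. Ital. (2)*, 3:5–7, 1940.

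[18] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
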